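\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\Avg}{\mathsf{Avg}}
\newcommand{\Pt}{\mathsf{Pt}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Labeling is as hard as searching:\\ query time lower bounds for nearest-neighbor rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact nearest neighbor search is believed to be slow in high dimension. A classifier only has to label a random point, however, and this has raised the hope that the accuracy of $k$-NN can be had with logarithmic query time. We show that the dimension-free $k$-NN rates of Chaudhuri and Dasgupta cannot be had in this way, whatever the preprocessing and the data structure. Under their ball-average smoothness condition, a classifier with polynomial memory that matches the rate of $k$-NN on $n$ examples needs $\Omega(n/\log n)$ memory probes per query, even if each probe fetches an entire data point. This bound is unconditional. Under their pointwise condition, with smoothness $\alpha$ and margin exponent $\beta<1/\alpha$, we determine the running time itself. Assuming non-uniform SETH, the optimal exponent of $n$ in the query time is $(1-\alpha\beta)/(2\alpha+1)$, already in Euclidean space of polylogarithmic dimension. The proofs combine a reduction from set-disjointness search to smooth classification with a new asymmetric communication bound for sparse majority votes.
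\end{abstract}

\section{Introduction}

The $k$-NN classifier adapts to the distribution of the data without being told its scale or its dimension. \citet{CD14} made this precise. Suppose that the regression function changes by $O(p^\alpha)$ across balls of probability mass $p$, either pointwise or on average, and that a margin condition holds with exponent $\beta$. Then $k$-NN on $n$ examples has excess risk
\begin{equation}\label{eq:rate}
O\big(n^{-\alpha(1+\beta)/(2\alpha+1)}\big)
\end{equation}
in every separable metric space, with a constant that does not depend on the space. The drawback is that the obvious implementation reads the whole sample for every prediction.

\citet{EKN19} proposed to get around this by not searching for neighbors at all. Their hashing classifier answers queries in $\mathbb{R}^d$ in time $O(d\log n)$, and for H\"older regression functions it loses roughly a factor of two in the exponent of the rate. They attribute the speedup to the fact that labeling a point is a different task from finding its neighbor, and they ask whether the loss in the rate can be avoided. They also point out the baseline against which any speedup has to be judged, namely throwing away most of the sample.

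For H\"older functions on $[0,1]^d$, a cubic histogram is both fast and minimax optimal \citep{GKKW02}. But this uses the fixed geometry of the cube, and it says nothing about the guarantee \eqref{eq:rate}, which is what sets $k$-NN apart from a histogram. We ask how fast any classifier with that guarantee can be.

\paragraph{Our contribution.}
We prove lower bounds that place no restriction on the form of the classifier, on its training time, or on the number of training examples. In the cell-probe model we determine the optimal query cost up to logarithmic factors under both smoothness conditions. Under the average condition, it is attained by running $k$-NN on a subsample. On the word RAM we prove polynomial lower bounds in polylogarithmic dimension from non-uniform SETH. Under the pointwise condition their exponent is optimal. In particular, under this hypothesis, a classifier with polynomial memory and query time $\poly(d,\log n)$ attains no polynomial rate at all on these classes.

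\paragraph{Related work.}
Several methods speed up $k$-NN while keeping its rate. These include quantization \citep{KV17}, random projections of manifold data \citep{RB17}, and $1$-NN on a denoised subsample \citep{XK18}. \citet{GW21} analyzed the last of these under a pointwise condition like ours, and obtained \eqref{eq:rate} with $O(n^{1/(2\alpha+1)})$ prototypes. \citet{KW23} compress prototype rules further under a geometric margin condition. All of these are upper bounds.

Lower bounds for nearest neighbor \emph{search} are known in the black-box model \citep{KL05}, in the cell-probe model \citep{BR02,Pat11}, under SETH \citep{Wil05,Rub18}, and under non-uniform SETH \citep{AV21,GGKS26}. They do not apply directly to classification. A classifier sees queries from the same distribution as its data, it may err on some of them, and it is promised smoothness around every point of the support at every scale.

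Our proofs use several known ideas. The passage from cell probes to asymmetric communication is that of \citet{MNSW98}. Choosing almost disjoint sets greedily from a large rectangle goes back to \citet{BFS86}. The use of anti-concentration on rectangles comes from work on the Gap-Hamming problem \citep{CR12}, and our argument follows the outline of \citet{She12}. \citet{CKLM18} proved asymmetric bounds of a similar shape for matrix-vector products over $\mathbb{F}_2$. The table of all assignments in Section~\ref{sec:seth} is due to \citet{AV21}, and the majority argument there is standard in boosting \citep{Fre95}. Codes were used to separate the points on one side of a bipartite instance by \citet{KM19}.

\paragraph{Paper outline.}
Section~\ref{sec:prelim} gives the definitions and Section~\ref{sec:main} states the results. Section~\ref{sec:learner} presents the learner that matches the pointwise lower bounds. Sections~\ref{sec:comm}--\ref{sec:seth} prove the lower bounds. The two lemmas that turn search problems into smooth distributions are proved in the appendices.

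\section{Preliminaries}\label{sec:prelim}

\paragraph{Learning model.}
Examples $(X,Y)$ are drawn iid from a distribution on $\X\times\{-1,1\}$, where $(\X,\rho)$ is a separable metric space. Let $\mu$ be the law of $X$ and let $f(x)=\E[Y\mid X=x]$. The excess risk of a classifier $h$ over the Bayes risk is
\[
\exc(h)=\E\big[\,|f(X)|\,\one[h(X)\ne\sign f(X)]\,\big].
\]
The lower bounds use the space $\X_{d,s}$ of vectors in $\{-1,0,1\}^d$ with at most $s$ nonzero entries, with the Euclidean metric.

\paragraph{Smoothness and margin.}
Write $B(x,r)$ and $B^o(x,r)$ for the closed and open balls, and $f(B)$ for the $\mu$-average of $f$ over $B$. \citet{CD14} consider two conditions, which we impose for all $x,x'$ in the support of $\mu$ and all $r>0$:
\begin{align}
|f(B(x,r))-f(x)|&\le L\,\mu(B^o(x,r))^\alpha,\label{eq:avg}\\
|f(x')-f(x)|&\le L\,\mu\big(B^o(x,\rho(x,x'))\big)^\alpha.\label{eq:pt}
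\end{align}
The margin condition is $\mu(|f|\le\tau)\le C\tau^\beta$ for all $\tau>0$. Let $\Avg$ be the class of distributions that satisfy the margin condition and \eqref{eq:avg}. Let $\Pt\subseteq\Avg$ be the class of those that satisfy the margin condition and \eqref{eq:pt}.

Throughout, $\alpha>0$, $\beta\ge0$, $L\ge2\cdot4^\alpha$ and $C\ge3$ are fixed, and implied constants may depend on them. Whenever we discuss $\Pt$, we assume $\alpha\beta<1$.

A learner is \emph{$\eps$-accurate} on a class if its output $h$ has $\E\,\exc(h)\le\eps^{1+\beta}$ for every distribution in the class. Thus \eqref{eq:rate} says that $k$-NN is $\eps$-accurate on $\Avg$ with $n=O(\eps^{-2-1/\alpha})$ examples.

\paragraph{Cell probes.}
In this model, training is an arbitrary map from the sample to a memory of $S$ cells. Over $\X_{d,s}$ a cell has $w=4s\lceil\log_2d\rceil$ bits, which is enough to store any labeled point. A fixed query procedure receives $x$, reads at most $t$ adaptively chosen cells, and outputs a label. All computation is free. So are random bits shared between the two phases, which means that data-independent hash functions cost nothing. The $k$-NN rule on $n$ examples uses $t=n$ probes.

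\paragraph{Running time.}
In this model training is again arbitrary, and the query procedure is a (possibly randomized) word-RAM program with access to the stored memory. We use the non-uniform Strong Exponential Time Hypothesis (NUSETH) in the form stated by \citet{GGKS26}. It says that for every $\delta>0$ there is a $\kappa$ such that $\kappa$-SAT on $v$ variables cannot be solved in time $2^{(1-\delta)v}$ with $2^{(1-\delta)v}$ bits of advice.

\section{Main Results}\label{sec:main}

Our first result is unconditional.

\begin{theorem}\label{thm:cell}
Let $\gamma=2+1/\alpha$ for the class $\Avg$, and $\gamma=1/\alpha-\beta$ for the class $\Pt$. For every sufficiently small $\eps$ there are $d,s\le\poly(1/\eps)$ with the following property. Every learner that is $\eps$-accurate on the class over $\X_{d,s}$, with any sample size, and that uses $S$ cells and $t$ probes, satisfies
\[
t=\Omega\Big(\frac{\eps^{-\gamma}}{\log(S/\eps)}\Big).
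\]
\end{theorem}

On $\Avg$, keeping $O(\eps^{-2-1/\alpha})$ examples and scanning all of them is $\eps$-accurate. So with polynomial memory, no data structure improves on discarding data by more than a logarithmic factor.

The points in Theorem~\ref{thm:cell} are long, and the theorem counts memory accesses. Our second result bounds the running time when the points are short.

\begin{theorem}\label{thm:seth}
Assume NUSETH. Let $\gamma=1+1/\alpha$ for the class $\Avg$, and $\gamma=1/\alpha-\beta$ for the class $\Pt$. Fix any $c,\delta>0$. No learner, with any sample size and training time, is $\eps$-accurate on the class over $\{-1,0,1\}^d$ for all $d$ and $\eps$ while using $O((d/\eps)^c)$ bits of memory and query time
\[
O\big(d^c\,\eps^{-\gamma+\delta}\big).
\]
The hard instances have dimension polylogarithmic in $1/\eps$.
\end{theorem}

On $\Pt$ the exponent in both theorems is attained.

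\begin{theorem}\label{thm:upper}
In any separable metric space, Algorithm~\ref{alg} uses $O(\eps^{-2-1/\alpha})$ examples and returns a $1$-NN classifier with $O(\eps^{\beta-1/\alpha}\log^{1+\beta}(1/\eps))$ prototypes. Its expected excess risk on $\Pt$ is $O(\eps^{1+\beta})$.
\end{theorem}

Table~\ref{tab} restates these results at the rate \eqref{eq:rate}, where $\eps\asymp n^{-\alpha/(2\alpha+1)}$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
 & $\Avg$ & $\Pt$\\\hline
Earlier upper bound & $1$ & $\frac{1}{2\alpha+1}$\\
Upper bound (Theorem~\ref{thm:upper}) & & $\frac{1-\alpha\beta}{2\alpha+1}$\\
Cell-probe lower bound (Theorem~\ref{thm:cell}) & $1$ & $\frac{1-\alpha\beta}{2\alpha+1}$\\
Running time lower bound (Theorem~\ref{thm:seth}) & $\frac{\alpha+1}{2\alpha+1}$ & $\frac{1-\alpha\beta}{2\alpha+1}$
\end{tabular}
\caption{The exponent of $n$ in the query cost of a classifier with polynomial memory and rate \eqref{eq:rate}. The earlier bounds are those of $k$-NN and of \citet{GW21}.}
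\label{tab}
\end{table}

\paragraph{Remark.}
Both lower bounds hold even if the learner is given the distribution. The dimension has to grow in them, since for fixed $d$ the $k$-NN rule can be evaluated in logarithmic time and polynomial space by point location among the bisectors of the sample. They do not conflict with \citet{EKN19}, whose rate exponent tends to zero as $d$ grows.

\paragraph{Open problem.}
We do not determine the optimal running time on $\Avg$ in polylogarithmic dimension. Under NUSETH its exponent in $1/\eps$ lies between $1+1/\alpha$ and $2+1/\alpha$. Is the larger value correct there too?

\medskip
Theorem~\ref{thm:cell} rests on a communication bound for the following inputs. Let $N$ be even, $1/N\le p\le1/2$, $b\ge1$ and $U=[b]\times[N^3]$.
\begin{itemize}
\item Bob receives a \emph{database} $\mathbf A=(A_1,\dots,A_N)$, where $A_i=\{(u,\pi_u(i)):u\in[b]\}$ for independent uniformly random injections $\pi_1,\dots,\pi_b:[N]\to[N^3]$.
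\item Alice independently receives a set $Q\subseteq U$ that contains each element independently with probability $1-p^{1/b}$.
\end{itemize}
Define $z=z(Q,\mathbf A)$ by $z_i=\one[Q\cap A_i=\emptyset]$. The $A_i$ are disjoint and have size $b$, so the $z_i$ are iid Bernoulli($p$) given $\mathbf A$. Call a set $E\subseteq\{0,1\}^N$ \emph{thin} if $\P(\zeta\in E)\le1/16$ for every vector $\zeta$ of independent bits, at least $N/4$ of which have mean in $[p,2/3]$.

\begin{theorem}\label{thm:comm}
Let $E$ be thin. Consider a randomized protocol in which Alice sends at most $N/200$ bits, Bob sends at most $Nb/20$ bits, and the transcript determines whether they accept. Then
\[
\P(\mathrm{accept})\le2\,\P(\mathrm{accept},\ z\notin E)+o(1),
\]
where the $o(1)$ term depends only on $N$.
\end{theorem}

We shall see that the event that a signed vote among the ones of $z$ is nearly tied is thin. So to recognize a near tie, either Alice sends $\Omega(N)$ bits or Bob sends his whole database up to a logarithmic factor, even when the number $pN$ of voters is far smaller than $N$.

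\section{Prototype based Learner}\label{sec:learner}

Like the rules of \citet{XK18} and \citet{GW21}, the learner labels a random set of prototypes by $k$-NN. The difference is that it keeps late candidates only if they are close to the decision boundary. We assume that $\eps$ is small, and set
\begin{gather*}
k=\lceil\eps^{-2}\rceil,\qquad n_0=\lceil2k(L/\eps)^{1/\alpha}\rceil,\qquad \Lambda=(1+\beta)\ln(1/\eps),\qquad M=\lceil\Lambda(L/\eps)^{1/\alpha}\rceil,\\
\theta_i=3L(\Lambda/i)^\alpha+2\Lambda\eps,\qquad T=2C\sum_{i=1}^M(\theta_i+2\Lambda\eps)^\beta .
\end{gather*}

\begin{algorithm}[ht]
\caption{Prototype based learner}\label{alg}
\begin{algorithmic}[1]
\State form $k$-NN estimates $\hat f_1,\hat f_2$ of $f$ from two independent samples of size $n_0$
\State draw $M$ further points $X_1,\dots,X_M$
\State keep $X_i$ as a prototype if $|\hat f_1(X_i)|\le\theta_i$
\State if there are no prototypes, or more than $T$, return a constant classifier
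\State label each prototype $X_i$ with $\sign\hat f_2(X_i)$
\State return the $1$-NN rule on the prototypes, with ties broken by index
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The sample size is $2n_0+M=O(\eps^{-2-1/\alpha})$. Since $\alpha\beta<1$, we have $T=\Theta(\Lambda^{1+\beta}\eps^{\beta-1/\alpha})$.

Let $r_p(x)=\inf\{r:\mu(B(x,r))\ge p\}$, so that $\mu(B^o(x,r_p(x)))\le p\le\mu(B(x,r_p(x)))$. We use two facts from the proof of Theorem~1 of \citet{CD14}, valid for each $x$ in the support. First, the distance $r$ to the $(k+1)$st neighbor exceeds $r_{2k/n_0}(x)$ with probability at most $e^{-k/4}$. Second, except with probability $2e^{-k\tau^2/2}$, the $k$-NN estimate is within $\tau$ of a convex combination of $f(B^o(x,r))$ and $f(B(x,r))$ (of $f(x)$, if $r=0$). With \eqref{eq:avg}, these give
\begin{equation}\label{eq:dev}
\P\big(|\hat f_j(x)-f(x)|>\eps+\tau\big)\le3\exp\big(-\tau^2/(16\eps^2)\big),\qquad j=1,2,
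\end{equation}
for $0<\tau\le2$. For $\tau>2$ this is trivial.

Let $G$ be the event that $|\hat f_1(X_i)-f(X_i)|\le2\Lambda\eps$ for all $i$, and that at most $T$ indices satisfy $|f(X_i)|\le\theta_i+2\Lambda\eps$. The number of such indices is a sum of independent indicators, with mean at most $T/2$ by the margin condition. So \eqref{eq:dev} and Chernoff's bound give
\[
\P(G^c)\le3Me^{-\Lambda^2/16}+e^{-T/6}=O(\eps^{1+\beta}).
\]
On $G$ there are at most $T$ prototypes.

Fix $x$ in the support with $g=|f(x)|>4\eps$. Put $p=(g/2L)^{1/\alpha}$ and $B=B(x,r_p(x))$. By \eqref{eq:pt}, $|f-f(x)|\le g/2$ at all support points in $B$. We have $\Lambda/p\le M$, and except with probability $e^{1-\Lambda}$ some $X_i$ with $i\le\Lambda/p$ lies in $B$. This point has $|f(X_i)|\le3g/2\le3L(\Lambda/i)^\alpha$, so on $G$ it is kept. The prototype $\tilde x$ nearest to $x$ then lies in $B$. Hence $f(\tilde x)$ has the sign of $f(x)$ and $|f(\tilde x)|\ge g/2>\eps+g/4$. As $\hat f_2$ is independent of $\tilde x$, \eqref{eq:dev} shows that its label is wrong with probability at most $3e^{-g^2/(256\eps^2)}$.

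Splitting according to $i\eps<|f(x)|\le(i+1)\eps$ and using the margin condition, we obtain
\[
\E\,\exc(h)\le C(4\eps)^{1+\beta}+\P(G^c)+e^{1-\Lambda}+3C\sum_{i\ge4}((i+1)\eps)^{1+\beta}e^{-i^2/256}=O(\eps^{1+\beta}).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:comm}}\label{sec:comm}

We may assume that $N$ is large and, by averaging over the coins, that the protocol is deterministic. Its transcripts partition the inputs into rectangles $\mathcal Q\times\mathcal B$. Call a rectangle \emph{large} if
\[
\P(Q\in\mathcal Q)\ge e^{-N/200}\qquad\text{and}\qquad\P(\mathbf A\in\mathcal B)\ge e^{-Nb/20}.
\]
For fixed $\mathbf A$ at most $2^{N/200}$ transcripts are possible, and for fixed $Q$ at most $2^{Nb/20}$ are. The inputs are independent, so they fall in a rectangle that is not large with probability at most $(2/e)^{N/200}+(2/e)^{Nb/20}=o(1)$. It therefore suffices to show that every large rectangle satisfies
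\begin{equation}\label{eq:rect}
\P(z\in E\mid\mathcal Q\times\mathcal B)\le1/2.
\end{equation}
Suppose that \eqref{eq:rect} fails. Let $\mathcal B'$ consist of those $\mathbf A\in\mathcal B$ for which $\P(z(Q,\mathbf A)\in E\mid Q\in\mathcal Q)\ge1/4$. Then $\P(\mathcal B')\ge\P(\mathcal B)/4>e^{-Nb/16}$.

\subsubsection*{Choosing almost disjoint databases}
Put $y=Nb/(8\ln N)$. We choose $\mathbf A^1,\dots,\mathbf A^N\in\mathcal B'$ in turn. Let $W_j$ be the union of all the sets in $\mathbf A^1,\dots,\mathbf A^{j-1}$. We require that at most $y$ of the $Nb$ elements of $\mathbf A^j$ lie in $W_j$.

To see that this is possible, note that $W_j$ has at most $N^2$ elements in each row $\{u\}\times[N^3]$. Reveal the elements of a random database one at a time. Each lies in $W_j$ with conditional probability at most $N^2/(N^3-N)\le2/N$. So the number that do is stochastically dominated by a binomial variable of mean $2b$, and it exceeds $y$ with probability at most
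\[
(2eb/y)^y=\big(16e\ln N/N\big)^y\le N^{-y/2}=e^{-Nb/16}<\P(\mathcal B').
\]
Hence some member of $\mathcal B'$ meets the requirement.

\subsubsection*{Few queries land in $E$ often}
Now fix these databases and let $Q$ have its unconditioned distribution. It misses a given set of size $m$ with probability $p^{m/b}$.

For each $j$, Markov's inequality lets us mark $N/2$ sets of $\mathbf A^j$ that each have at most $b/(4\ln N)$ elements in $W_j$. Say that a marked set $A$ \emph{survives} if $Q\cap A\cap W_j=\emptyset$. This has probability at least $p^{1/(4\ln N)}\ge e^{-1/4}>3/4$. The sets of one database are disjoint, so they survive independently. Let $G_j$ be the event that at least $N/4$ of them survive. By Hoeffding's inequality, $\P(G_j^c)\le e^{-N/16}$.

Condition on $Q\cap W_j$. This determines $G_1,\dots,G_j$ and the vectors $z(Q,\mathbf A^{j'})$ for $j'<j$. The bits of $z(Q,\mathbf A^j)$ remain independent. The bit of a surviving set $A$ has conditional mean
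\[
p^{|A\setminus W_j|/b}\in[p,e^{1/4}p]\subseteq[p,2/3].
\]
Since $E$ is thin, the indicator of $G_j\cap\{z(Q,\mathbf A^j)\in E\}$ has conditional mean at most $1/16$. Let $K(Q)$ be the number of $j$ with $z(Q,\mathbf A^j)\in E$. The Azuma--Hoeffding inequality gives
\[
\P(K\ge N/8)\le e^{-N/128}+Ne^{-N/16}.
\]
On the other hand, all the $\mathbf A^j$ lie in $\mathcal B'$, so $\E[K\mid Q\in\mathcal Q]\ge N/4$. As $K\le N$, this implies $\P(K\ge N/8\mid Q\in\mathcal Q)\ge1/8$. Therefore
\[
\P(Q\in\mathcal Q)\le8\big(e^{-N/128}+Ne^{-N/16}\big)<e^{-N/200}.
\]
The rectangle is thus not large, which proves \eqref{eq:rect}.\qed

\section{Proof of Theorem~\ref{thm:cell}}\label{sec:cell}

We first state the reductions from searching to labeling. Fix a finite set $U$ and an integer $b\ge1$, and let $\mathcal S$ be the family of subsets of $U$ of size at most $b$. Appendix~\ref{app:avg} constructs a map $Q\mapsto x(Q)$ from $\mathcal S$ to $\X_{d,24b}$, where $d=O(b(|U|+b))$. The map depends only on $U$ and $b$, is computable in time $\poly(|U|,b)$, and has the following two properties. Given $A_1,\dots,A_N\in\mathcal S$, possibly with repetitions, write $H(Q)=\{i:Q\cap A_i=\emptyset\}$.

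\begin{lemma}\label{lem:avg}
Let $\sigma_1,\dots,\sigma_N\in\{-1,1\}$, $1\le k\le N$ and $0<\eps_0\le1$. Put $V(Q)=\sum_{i\in H(Q)}\sigma_i$. Let $\nu$ be a distribution on $\mathcal S$ on whose support
\[
\eps_0\le\frac{|V(Q)|}{|H(Q)|+2k}\le\Big(\frac kN\Big)^\alpha .
\]
Then there is a distribution in $\Avg$ over $\X_{d,24b}$ under which every classifier $h$ satisfies
\[
\nu\{Q:h(x(Q))\ne\sign V(Q)\}\le8\,\exc(h)/\eps_0^{1+\beta}.
\]
\end{lemma}

\begin{lemma}\label{lem:pt}
Let $\alpha\beta<1$, and let $0<\eps_0\le1$ satisfy $N+1\le\eps_0^{\beta-1/\alpha}/4$ and $1+\beta\log_2(1/\eps_0)\le b$. Put $\chi(Q)=1$ if $H(Q)\ne\emptyset$, and $\chi(Q)=-1$ otherwise. For every distribution $\nu$ on $\mathcal S$ there is a distribution in $\Pt$ over $\X_{d,24b}$ under which every classifier $h$ satisfies
\[
\nu\{Q:h(x(Q))\ne\chi(Q)\}\le4\,\exc(h)/\eps_0^{1+\beta}.
\]
\end{lemma}

We apply the lemmas to the inputs of Theorem~\ref{thm:comm}, with $b=N^4$, $s=24b$, and an even $N=\Theta(\eps^{-\gamma})$ specified below. All $o(1)$ terms are as $\eps\to0$. Since $\E|Q|\le N^3\ln(1/p)\le N^3\ln N$, we have $\P(|Q|>b)=o(1)$.

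The protocols have the following form. Bob builds at most two distributions from $\mathbf A$, draws a sample from each, and runs the learner on each sample. Alice rejects if $|Q|>b$. Otherwise she evaluates the classifiers at $x(Q)$, sending the address of each probe and receiving the content of the cell, and she announces the result. She sends $O((t+1)\log(2S))$ bits, and Bob sends at most $2tw=O(tb\log N)$ bits. (If $t=0$, she sends $O(1)$ bits.) So if $t\le c_0N/\log(SN)$ for a small enough constant $c_0$, Theorem~\ref{thm:comm} applies. We show that this is impossible for an $\eps$-accurate learner.

\subsubsection*{The class $\Avg$}
Let $j=\lfloor10^{-11}/\eps\rfloor$ and $k=(200j)^2$. Let $N$ be the largest even integer not exceeding $(k/2)(2j)^{1/\alpha}$, and put $p=k/N$. Then $N=\Theta(\eps^{-2-1/\alpha})$ and $p=o(1)$. Define
\[
Z=\sum_{i=1}^N(-1)^iz_i,\qquad E=\{z:|Z|\le3j\}.
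\]
The set $E$ is thin. Indeed, for any $\zeta$ as in the definition, $\sum_i(-1)^i\zeta_i$ has variance at least $(N/4)(p/3)=k/12$. By the Berry--Esseen theorem, it lies in $[-3j,3j]$ with probability at most $6j/\sqrt{2\pi k/12}+O(k^{-1/2})<1/16$.

Under the input distribution, $Z$ has mean zero and variance $k(1-p)$. The same theorem shows that $\P(|Z|\le j)$ tends to the standard Gaussian measure of $[-1/200,1/200]$, which exceeds $1/300$.

Call $Q$ \emph{typical} for $\mathbf A$ if $|Q|\le b$, $\sum_iz_i\le2k$ and $|Z|\le100\sqrt k$. By Chebyshev's inequality, $Q$ is atypical with probability at most $10^{-4}+o(1)$. Call $Q$ \emph{admissible} if it is typical and $|Z|\notin(j,3j]$. Let $\nu$ be the law of $Q$ conditioned on being admissible for $\mathbf A$.

Bob forms two lists of length $N'=N+2j\le2N$. The first contains the sets $A_i$ with signs $(-1)^i$, and the second contains them with the opposite signs. Both also contain $2j$ copies of the empty set with sign $+1$. The two votes are $V=2j+Z$ and $V=2j-Z$. For admissible $Q$, both lists satisfy
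\[
\eps_0:=\frac{j}{5k}\le\frac{|V(Q)|}{|H(Q)|+2k}\le\frac{100\sqrt k+2j}{2k}\le\frac1{2j}\le\Big(\frac k{N'}\Big)^\alpha.
\]
Bob trains on the two distributions given by Lemma~\ref{lem:avg}, and Alice accepts if both classifiers output $+1$. The probability that $Q$ is admissible and some classifier gets the sign of its vote wrong is at most $16(\eps/\eps_0)^{1+\beta}\le10^{-4}$.

If $|Z|\le j$ then both votes are positive, and if $|Z|>3j$ then one is negative. Hence
\[
\P(\mathrm{accept})\ge\tfrac1{300}-2\cdot10^{-4}-o(1),\qquad
\P(\mathrm{accept},\ z\notin E)\le2\cdot10^{-4}+o(1).
\]
This contradicts Theorem~\ref{thm:comm}.

\subsubsection*{The class $\Pt$}
Let $\eps_0=16e^{12}\eps$. Let $N$ be the largest even integer with $N+1\le\eps_0^{\beta-1/\alpha}/4$, and put $p=12/N$. The set $E=\{0\}$ is thin, because $(1-p)^{N/4}\le e^{-3}<1/16$. Also $\P(z=0)\to e^{-12}$.

Let $\nu$ be the law of $Q$ conditioned on $|Q|\le b$. Bob trains on the distribution given by Lemma~\ref{lem:pt}, and Alice accepts if the classifier outputs $-1$. Its expected error under $\nu$ is at most $4(\eps/\eps_0)^{1+\beta}\le e^{-12}/4$. Hence
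\[
\P(\mathrm{accept})\ge\tfrac34e^{-12}-o(1),\qquad\P(\mathrm{accept},\ z\notin E)\le\tfrac14e^{-12},
\]
which again contradicts Theorem~\ref{thm:comm}.\qed

\section{Proof of Theorem~\ref{thm:seth}}\label{sec:seth}

Suppose that such a learner exists. We may assume $\delta<\gamma$. Fix $\kappa\ge3$, let $\ell$ be large, and put $N=2^\ell$. Let $U$ be the set of clauses with at most $\kappa$ literals on $\ell$ variables, including the empty clause, and let $b=|U|=\Theta(\ell^\kappa)$. Then $d=\poly(\ell)$. A formula is a set $Q\subseteq U$. Let $A_i$ be the set of clauses falsified by the $i$th assignment. The number $m(Q)$ of satisfying assignments of $Q$ is the number of $A_i$ disjoint from $Q$.

Let $\xi\in(0,1)$ be a small constant that does not depend on $\kappa$, and let $\mathcal F=\{Q:m(Q)\le N^\xi\}$. We claim that for every distribution $\nu$ on $\mathcal F$, the learner yields a classifier that decides satisfiability with error probability at most $1/10$ under $\nu$, in time $N^{1-\xi}\poly(\ell)$.

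\paragraph{Case I: the class $\Pt$.}
Apply Lemma~\ref{lem:pt} with $\eps_0=(4N+4)^{-1/\gamma}$, and run the learner with $\eps=\eps_0/40$. The error is at most $1/10$, and the time is $N^{1-\delta/\gamma}\poly(\ell)$. So any $\xi\le\delta/\gamma$ will do.

\paragraph{Case II: the class $\Avg$.}
List every $A_i$ twice with sign $+1$, and the empty set once with sign $-1$. Then $V(Q)=2m(Q)-1$, which is positive exactly when $Q$ is satisfiable. Put $k=\lceil(N^\xi(3N)^\alpha)^{1/(1+\alpha)}\rceil$, so that $N^\xi\le k\le N$ for large $\ell$. On $\mathcal F$,
\[
\eps_0:=\frac1{5k}\le\frac{|V(Q)|}{|H(Q)|+2k}\le\frac{N^\xi}{k}\le\Big(\frac k{2N+1}\Big)^\alpha .
\]
Apply Lemma~\ref{lem:avg}, and run the learner with $\eps=\eps_0/80$. The error is at most $1/10$, and the time is $k^{\gamma-\delta}\poly(\ell)$. The exponent of $N$ here is $(\gamma-\delta)(\xi+\alpha)/(1+\alpha)$. It tends to $1-\delta/\gamma$ as $\xi\to0$, so it is at most $1-\xi$ for small $\xi$. This proves the claim.

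\medskip
By averaging, we can fix the memory contents and the coins of the query program. Thus, for every $\nu$, there is a string with which the program errs with $\nu$-probability at most $1/10$. By the minimax theorem, there is a distribution over strings under which every single $Q\in\mathcal F$ is answered wrongly with probability at most $1/10$. Since $|\mathcal F|\le2^b$, Hoeffding's inequality and a union bound give $O(b)$ strings whose majority answer is correct on all of $\mathcal F$.

A formula outside $\mathcal F$ has more than $N^\xi$ satisfying assignments. By another union bound, some list of $O(bN^{1-\xi})$ assignments contains a satisfying assignment of every such formula. We take this list and the $O(b)$ strings as advice. Given $Q$, we first try the assignments in the list. If all of them fail, then $Q\in\mathcal F$ and we take the majority answer at $x(Q)$. For large $\ell$, this decides $\kappa$-SAT on $\ell$ variables in time $2^{(1-\xi)\ell}\poly(\ell)$ with at most $2^{c'\ell}$ bits of advice, where $c'\ge1$ does not depend on $\kappa$.

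Given a formula on $v$ variables, put $\ell=\lfloor v/(2c')\rfloor$ and apply this procedure once for each assignment to the other $v-\ell$ variables. The total time is $2^{(1-\xi/(2c'))v}\poly(v)$, and the advice has at most $2^{v/2}$ bits. As $\kappa$ was arbitrary, this contradicts NUSETH.\qed

\appendix

\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}

We begin with the geometry shared by the two lemmas. Let $q$ be the least prime exceeding $\max(|U|,10b)$, and regard $U$ and $[10b]$ as subsets of $\mathbb F_q$. For $Q\in\mathcal S$, let
\[
\Gamma(Q)=\Big\{\Big(a,\prod_{u\in Q}(a-u)\Big):a\in[10b]\Big\}\subseteq[10b]\times\mathbb F_q.
\]
Distinct sets give distinct polynomials of degree at most $b$, so $|\Gamma(Q)\cap\Gamma(Q')|\le b$ for $Q\ne Q'$.

We use the following disjoint blocks of coordinates: $U$; $[10b]\times\mathbb F_q$; a padding block of size $b$; two blocks $D_{1},D_{-1}$ of size $2b$; a single coordinate $*$; and $b$ spare blocks of size $24b$, needed only in Appendix~\ref{app:pt}. The dimension is $d=O(b(|U|+b))$. For $A\in\mathcal S$, let $P(A)$ consist of the first $b-|A|$ padding coordinates. For $\sigma\in\{-1,1\}$, define
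\[
x(Q)=-\one_Q+\one_{\Gamma(Q)},\qquad y(A,\sigma)=\one_A+\one_{P(A)}+\one_{D_\sigma},\qquad y^*_\sigma=y(\emptyset,\sigma)+\one_{\{*\}}.
\]
All of these lie in $\X_{d,24b}$. We call the points $x(Q)$ \emph{queries}, and the points $y(A,\sigma)$ and $y^*_\sigma$ \emph{anchors of sign $\sigma$}. With $R_Q=|Q|+13b\le14b$, we have
\begin{equation}\label{eq:dist}
\|x(Q)-y(A,\sigma)\|^2=R_Q+2|Q\cap A|,\qquad\|x(Q)-y^*_\sigma\|^2=R_Q+1.
\end{equation}
Squared distances between distinct queries lie in $[18b,22b]$, and so exceed $R_Q+2$. Between anchors of the same sign they are at most $2b+1<4b$. Between anchors of opposite signs they lie in $[4b,6b+1]$.

\paragraph{The distribution.}
Place the following masses, adding them where points coincide:
\begin{itemize}
\item $\eps_0^\beta\nu(Q)/8$ on each query $x(Q)$;
\item $1/(8N)$ on each $y(A_i,\sigma_i)$;
\item $k/(8N)$ on each of $y(\emptyset,1)$ and $y(\emptyset,-1)$;
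\item half of the remaining mass on each of $y^*_1$ and $y^*_{-1}$.
\end{itemize}
The last two points have mass at least $1/4$ each. Let $f=\sigma$ on anchors of sign $\sigma$, and let $f(x(Q))=V(Q)/(|H(Q)|+2k)$.

The queries have total mass $\eps_0^\beta/8$ and satisfy $|f|\ge\eps_0$, while $|f|=1$ on anchors. This gives the margin condition and the inequality claimed in the lemma. It remains to verify \eqref{eq:avg}. Since $L\ge2\cdot4^\alpha$, it holds trivially whenever the open ball has mass at least $1/4$.

\paragraph{Balls around an anchor of sign $\sigma$.}
If $r^2<4b$, then $f$ is constant on the ball. Otherwise the open ball contains $y^*_\sigma$, and has mass at least $1/4$.

\paragraph{Balls around a query $x=x(Q)$.}
By \eqref{eq:dist} there are four cases.
\begin{enumerate}
\item If $r^2<R_Q$, the ball contains only $x$.
\item If $R_Q\le r^2<R_Q+1$, it contains $x$, the two points $y(\emptyset,\pm1)$, and the points $y(A_i,\sigma_i)$ with $i\in H(Q)$. The average of $f$ over these anchors is $V(Q)/(|H(Q)|+2k)$, so $f(B(x,r))=f(x)$.
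\item If $R_Q+1\le r^2<R_Q+2$, it also contains $y^*_1$ and $y^*_{-1}$, which have equal masses. So $f(B(x,r))$ lies between $0$ and $f(x)$. The open ball has mass at least $k/(4N)$, and
\[
|f(B(x,r))-f(x)|\le|f(x)|\le(k/N)^\alpha\le L\big(k/(4N)\big)^\alpha.
\]
\item If $r^2\ge R_Q+2$, the open ball contains $y^*_1$, and has mass at least $1/4$.\qed
\end{enumerate}

\section{Proof of Lemma~\ref{lem:pt}}\label{app:pt}

Let $J=\lfloor1+\beta\log_2(1/\eps_0)\rfloor$. Then $1\le J\le b$ and $\eps_0^\beta/2\le2^{-J}\le\eps_0^\beta$.

\paragraph{The distribution.}
The \emph{core} consists of the anchors $y(A_1,1),\dots,y(A_N,1),y^*_{-1}$ and the queries. Give each of these $N+1$ anchors mass $\eps_0^{1/\alpha}$, for a total of at most $\eps_0^\beta/4$. Spread mass over the queries in proportion to $\nu$, so that the core has total mass $2^{-J}$. The queries then have mass at least $\eps_0^\beta/4$. Let $f=\sigma\eps_0$ on anchors of sign $\sigma$, and let $f(x(Q))=\chi(Q)\eps_0$. The inequality claimed in the lemma follows.

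The remaining mass lies on points $u_1,\dots,u_J$. The point $u_j$ is the indicator of $23b+J-j$ coordinates of the $j$th spare block. It has mass $2^{-j}$, and $f(u_j)=2^{-j\alpha}$. For any other point $x$ of the support,
\begin{equation}\label{eq:ladder}
\|x-u_j\|^2=\|x\|^2+23b+J-j .
\end{equation}
This decreases with $j$, and it exceeds the squared diameter of the core, which is at most $22b$.

\paragraph{Margin.}
Let $0<\tau\le1$. The core contributes to $\mu(|f|\le\tau)$ only if $\tau\ge\eps_0$, and then it contributes at most $\eps_0^\beta\le\tau^\beta$. The points $u_j$ with $2^{-j}\le\tau^{1/\alpha}$ contribute at most $2\tau^{1/\alpha}\le2\tau^\beta$. So the margin condition holds with $C=3$.

\paragraph{Smoothness inside the core.}
Let $x,x'$ be core points with $f(x)\ne f(x')$, so that $|f(x)-f(x')|=2\eps_0$. Since $L\ge2$, it suffices to find an anchor in $B^o(x,\|x-x'\|)$. If $x$ is an anchor, take $x$ itself. If $x=x(Q)$ and $\chi(Q)=1$, then by \eqref{eq:dist} some anchor is at squared distance $R_Q$, while all negative points are at squared distance at least $R_Q+1$. If $\chi(Q)=-1$, then $y^*_{-1}$ is at squared distance $R_Q+1$, while all positive points are at squared distance at least $R_Q+2$.

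\paragraph{Smoothness for the other pairs.}
Let $x\ne x'$, and let $j$ be the least index with $u_j\in\{x,x'\}$. Since $\eps_0\le\eps_0^{\alpha\beta}\le(2\cdot2^{-J})^\alpha$,
\[
|f(x)-f(x')|\le2^{-j\alpha}+\eps_0\le(1+2^\alpha)2^{-j\alpha}\le L\,(2^{-j-1})^\alpha .
\]
So it suffices to show that $B^o(x,\|x-x'\|)$ has mass at least $2^{-j-1}$. This is clear if $x=u_j$. Otherwise $x'=u_j$, and by \eqref{eq:ladder} the ball contains $u_{j+1}$ if $j<J$, and the whole core if $j=J$.\qed

\end{document}
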